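\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Escape rate of SGD up to the critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the mean-square loss, the noise of stochastic gradient descent (SGD) grows with the loss. Mori, Ziyin, Liu and Ueda modeled this by a stochastic differential equation (SDE) and derived a power-law escape rate in fixed dimension $n$. By extrapolation they predicted that minima are unstable above a critical dimension $n_c$. We prove escape-rate formulas with exact prefactors in which $n$ may grow almost up to criticality, for losses with one non-convex and $n-1$ quadratic directions. For equal Hessian eigenvalues, their formula holds for every $n\le n_c-C\log n_c$, and the logarithmic gap is necessary. For unequal eigenvalues near criticality, we obtain a different power law, governed by the mean eigenvalue. In that regime we also find the escape rate of discrete mini-batch SGD on a regression model, without any diffusion approximation. It is a power law if the input norms fluctuate, and an Arrhenius law if they do not.
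\end{abstract}

\section{Introduction}

The time that SGD spends near a local minimum is a basic measure of which solutions it prefers. For a diffusion at a fixed low temperature, this time is given by the Eyring--Kramers formula~\cite{Kramers,BEGK} and is exponential in the barrier height. SGD has no fixed temperature. With the mean-square loss $L$, its noise covariance is roughly $L$ times the Hessian.

Mori, Ziyin, Liu and Ueda~\cite{Mori} studied the corresponding SDE. For learning rate $\eta$, batch size $B$ and $n$ nonzero Hessian eigenvalues, their main theorem gives the rate of escape from a minimum $\theta^*$ over a saddle $\theta^s$ as
\begin{equation}
\kappa\sim\frac{\sqrt{h_e^*|h_e^s|}}{2\pi}\left[\frac{L(\theta^s)}{L(\theta^*)}\right]^{-\left(\frac{B}{\eta h_e^*}+1-\frac n2\right)}.
\label{eq:mori}
\end{equation}
Here $h_e^*$ and $h_e^s$ are the curvatures at $\theta^*$ and $\theta^s$ in the escape direction. The derivation assumes quasi-stationarity and escape along one Hessian eigenvector, and it lets $\eta/B\to0$ with $n$ fixed. In this limit the dimension contributes only a constant factor. The main prediction drawn from Eq.~\eqref{eq:mori}, instability above $n_c=2(B/(\eta h_e^*)+1)$, concerns $n$ of order $B/\eta$, which the limit does not reach.

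In this paper we let the dimension grow, and we make no assumption on the distribution of the parameters or on the escape path. We work with losses that are non-convex in one coordinate and quadratic in the others, so that the Hessian eigenvectors are constant, as in~\cite{Mori}.

\medskip\noindent\textbf{Main contributions}:
\begin{itemize}
\item For equal eigenvalues, we prove Eq.~\eqref{eq:mori} uniformly over $1\le n\le n_c-C\log n_c$, together with the exponential law of the escape time (Theorem~\ref{thm:sde}). The formula is false for $n_c-c\log n_c\le n\le n_c-2$ (Proposition~\ref{prop:limits}).
\item For an arbitrary spectrum in a fixed interval of $(0,\infty)$, the SDE is in general irreversible. We find its rate, Eq.~\eqref{eq:sde_rate}, when the distance to the critical dimension is between $C\log n$ and $o(\sqrt n/\log n)$. Both the base and the exponent of the power law differ from Eq.~\eqref{eq:mori}.
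\item In the same window we find the rate of discrete SGD, Eq.~\eqref{eq:sgd_rate}. This removes the continuous-time, Gaussian and decoupling approximations of~\cite{Mori}. The answer contains an explicit parameter $\omega$ of the data, and the SDE corresponds to $\omega=1$.
\end{itemize}

\noindent\textbf{Related works}:
Kramers-type computations for SGD also appear in~\cite{Xie,Meng}, and the second of these obtains a power law. Large-deviation analyses~\cite{Ibayashi,Azizian} treat the logarithm of the escape time in fixed dimension. Sharp prefactors in fixed dimension are known for reversible diffusions~\cite{BEGK}, for singular wells~\cite{WangZhu}, and for irreversible diffusions with a Gibbs measure~\cite{LeeSeo}. Bouchet and Reygner~\cite{BR} predicted the prefactor without a Gibbs measure, and Nectoux~\cite{Nectoux} recently proved it for drifts with a smooth orthogonal decomposition. Results uniform in the dimension exist for gradient systems with additive noise~\cite{DGLP,BDG}. These theorems do not cover our problem. Here the dimension is as large as the inverse noise strength, the noise is multiplicative, and one relaxation rate tends to zero at criticality.

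For convex least squares, the stability threshold of SGD in high dimension is set by the Hessian trace~\cite{Paquette}. The SDE is known there as homogenized SGD, and it matches quadratic statistics of SGD to leading order~\cite{CWP}. Heavy stationary tails are studied in~\cite{GSZ,JK}. The idea that a Gamma-distributed inverse temperature turns exponential laws into power laws is the superstatistics of Beck and Cohen~\cite{BC}, where the temperature law is postulated. We derive it from the dynamics, with the accuracy needed for exponentially rare events. That a slow mode can invalidate a Kramers formula is known in chemical physics~\cite{BZ}.

\section{Background}

\subsection{Setup}

Write $\theta=(x,y)\in\R\times\R^m$ with $m=n-1$, and let
\begin{equation}
L(\theta)=\ell(x)+R(y),\qquad \ell(x)=L_*+f(x),\qquad R(y)=\frac12\sum_{i=1}^mh_iy_i^2 .
\label{eq:loss}
\end{equation}
The constant $L_*>0$ and the smooth function $f$ are fixed, with $\ell>0$. The function $f$ has a local minimum $f(0)=0$ and a local maximum at $x_s>0$. We put $\theta^*=(0,0)$, $\theta^s=(x_s,0)$, $h_e^*=f''(0)$ and $h_e^s=f''(x_s)$. The dimension and the eigenvalues may depend on $\eta$, subject to $h_-\le h_i\le h_+$ for fixed $h_\pm>0$. Exactly flat directions do not move under either dynamics below, so we omit them.

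\subsection{The SDE and the discrete algorithm}

The SDE of~\cite{Mori} is the It\^o equation
\begin{equation}
d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{\frac{2\eta}{B}L(\theta_t)\nabla^2L(\theta^*)}\;dW_t .
\label{eq:sde}
\end{equation}

For the discrete algorithm we need data. Fix a smooth curve $p$ in a Euclidean space, with $|p|^2=2\ell$ and $p'\ne0$. One example is $p=\sqrt{2\ell}\,(\cos x,\sin x)$. A sample consists of two vectors $\xi',\xi$ of independent uniform signs and an independent scale $\lambda>0$. The law of $\lambda$ is fixed and bounded, with $\E\lambda=1$. The input is $\sqrt\lambda\,(\xi',\xi)$, and the sample loss is the squared residual
\[
\frac\lambda2(u+w)^2,\qquad u=p(x)\cdot\xi',\qquad w=\sum_{i=1}^m\sqrt{h_i}\,y_i\xi_i .
\]
Its mean is $L$. A constant component of $p$ represents label noise. SGD with a fixed batch size $B$ draws independent samples $j=1,\dots,B$ at each step and moves by
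\begin{equation}
\Delta x=-\frac\eta B\sum_j\lambda_j(u_j+w_j)\,p'(x)\cdot\xi'_j,\qquad
\Delta y_i=-\frac\eta B\sum_j\lambda_j(u_j+w_j)\sqrt{h_i}\,\xi_{ij}.
\label{eq:sgd}
\end{equation}
One step takes time $\eta$.

We treat the two dynamics together, using the following parameters. Here $\lambda_2=\E\lambda^2$ and $S=\sum_ih_i$.
\[
\begin{array}{c|ccccc}
&\eps&G(x)&\iota&\omega&\alpha_0\\\hline
\text{SDE}&\eta/B&h_e^*&0&1&0\\[4pt]
\text{SGD}&\dfrac{\eta\lambda_2}{B}&|p'(x)|^2&\dfrac{\eta(B-1)}{B}&\dfrac{3\,\E[\lambda^2(\lambda-\lambda_2)^2]}{\lambda_2^3}&\dfrac{(B-1)\,m\sum_ih_i^2}{2\lambda_2S^2}
\end{array}
\]
In both cases we define
\begin{equation}
\bar h=\frac{G(0)+S}{n},\qquad
\alpha=\frac1{\eps\bar h}-\frac n2,\qquad
V(x)=\int_0^x\frac{f'}{G},\qquad
b=\frac{\bar h\,V(x_s)}{L_*}.
\label{eq:params}
\end{equation}
For the SDE, $\bar h$ is the mean eigenvalue of $\nabla^2L(\theta^*)$. The number $\alpha$ measures the distance to criticality. When all eigenvalues are equal, $n_c-n=2\alpha+2$.

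\section{Dynamics near the critical dimension}

\subsection{Effective temperature}

Let $\A$ be the generator of the SDE, or $\A\phi=\eta^{-1}\E[\phi(\theta+\Delta\theta)-\phi(\theta)]$ for SGD. With $r_i=y_i^2$, both dynamics satisfy exactly
\begin{equation}
\A r_i=-2h_i(r_i-\eps L)+\iota h_i^2r_i,\qquad
\A|y|^2=4(\ell-\delta L)+\iota\sum_ih_i^2r_i,
\label{eq:drift}
\end{equation}
where $\delta=1-\eps S/2$. Thus each $r_i$ relaxes towards $\eps L$, which acts as a temperature. For small $\delta>0$ the loss settles near $L_*/\delta$. We set
\begin{equation}
T=\frac{|y|^2}{m},\qquad T_0=\frac{\eps L_*}{\delta},\qquad \zeta=\frac T{T_0},\qquad
\nu=\frac{m\delta}2,\qquad \gamma=\frac{4\delta}{m\eps}.
\label{eq:temp}
\end{equation}

\subsection{Slow fluctuations of the temperature}

This subsection only motivates the results. For small $\delta$, the coordinate $x$ moves approximately according to the frozen generator
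\[
\A_T=TG(x)\partial_x^2-f'(x)\partial_x ,
\]
whose escape rate is asymptotic to $Ae^{-V(x_s)/T}$, where
\begin{equation}
A=\frac{\sqrt{h_e^*|h_e^s|}}{2\pi}\sqrt{\frac{G(0)}{G(x_s)}} .
\label{eq:A}
\end{equation}
The variable $\zeta$ is slow, with generator close to $\gamma[(1-\zeta)\partial_\zeta+(\omega/\nu)\zeta^2\partial_\zeta^2]$. Under the stationary law of this generator, $1/\zeta$ is Gamma distributed. Averaging the Arrhenius factor over it gives a power law.

The average is dominated by temperatures of exponentially small probability, so convergence of $\zeta$ in distribution would not justify it. Corrections of relative order $1/\nu$ also change the prefactor. The proof therefore derives a differential equation for the Laplace transform of $1/\zeta$, and controls all errors relative to that transform.

\section{Escape rate in growing dimension}

Fix an interval $I=(x_-,x_+)$ with $x_-<0<x_s<x_+$. As in Kramers' calculation, the process is absorbed somewhat beyond the saddle.

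\begin{definition}[escape rate]
Start at $\theta^*$, and let $\tau$ be the first time at which $x\notin I$. A sequence of models has escape rate $\kappa$ if $\sup_{t\ge0}|\Prob(\tau>t)-e^{-\kappa t}|\to0$.
\end{definition}

This determines $\kappa$ up to a factor $1+o(1)$.

\begin{assumption}[one valley and one saddle]\label{ass}
The only critical points of $f$ in $\bar I$ are $0$ and $x_s$, and $h_e^*>0>h_e^s$. Moreover, $f(x_+)>0$, $V(x_+)>0$ and $V(x_-)>V(x_s)$.
\end{assumption}

Below, $K_0$ is a sufficiently large constant. It depends only on $f,L_*,I,h_\pm$ and, for SGD, on $p$, $B$ and the law of $\lambda$. The \emph{critical window} is the regime
\begin{equation}
\eps\to0,\qquad \alpha\ge K_0\log(1/\eps),\qquad \alpha\sqrt\eps\,\log(1/\eps)\to0 .
\label{eq:window}
\end{equation}
In this regime $n\asymp1/\eps$.

\begin{theorem}[SDE]\label{thm:sde}
Let Assumption~\ref{ass} hold, and let $\eps\to0$ with $\alpha\ge K_0\log(1/\eps)$. Suppose that either
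\begin{enumerate}
\item[(a)] $h_i=h_e^*$ for all $i$, with no further condition on $n\ge1$; or
\item[(b)] the $h_i\in[h_-,h_+]$ are arbitrary and \eqref{eq:window} holds.
\end{enumerate}
Then the SDE~\eqref{eq:sde} has escape rate
\begin{equation}
\kappa=\frac{\sqrt{h_e^*|h_e^s|}}{2\pi}
\left[1+\frac{\bar h}{h_e^*}\,\frac{L(\theta^s)-L(\theta^*)}{L(\theta^*)}\right]^{-\left(\frac B{\eta\bar h}+1-\frac n2\right)} .
\label{eq:sde_rate}
\end{equation}
\end{theorem}

\begin{theorem}[discrete SGD]\label{thm:sgd}
Let Assumption~\ref{ass} and \eqref{eq:window} hold, with arbitrary $h_i\in[h_-,h_+]$. Then the algorithm~\eqref{eq:sgd} has escape rate
\begin{equation}
\kappa=\begin{cases}
A\,(1+\omega b)^{-\left(\frac{\alpha-\alpha_0}{\omega}+1\right)},&\omega>0,\\[3pt]
A\,e^{-(\alpha-\alpha_0)b},&\omega=0.
\end{cases}
\label{eq:sgd_rate}
\end{equation}
\end{theorem}

\begin{proof}
With the parameters of the SDE, Eq.~\eqref{eq:sgd_rate} becomes Eq.~\eqref{eq:sde_rate}. Appendices~\ref{app:gen} and~\ref{app:crit} prove Theorems~\ref{thm:sde}(b) and~\ref{thm:sgd} together. Appendix~\ref{app:iso} proves Theorem~\ref{thm:sde}(a).
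\end{proof}

In case (a), Eq.~\eqref{eq:sde_rate} is exactly Eq.~\eqref{eq:mori}. That formula therefore remains sharp when the dimension changes the rate by an exponentially large factor.

In case (b), the exponent vanishes at $n=2(B/(\eta\bar h)+1)$. To leading order this is the trace threshold of convex least squares~\cite{Paquette}. The curvature of the escape direction has moved from the exponent into the base. In particular, if $h_e^*$ exceeds $\bar h$ by a fixed factor, then $n$ lies above the value $n_c$ of~\cite{Mori}, and yet the minimum holds the process for a time exponential in $\alpha$.

Theorem~\ref{thm:sgd} shows when the power law is true for the algorithm itself. We have $\omega=0$ exactly when all inputs have the same norm. At criticality, the update by one such sample is almost a reflection of $y$. It nearly preserves $|y|$, so the temperature hardly fluctuates. If also $G\equiv h_e^*$, the SDE overestimates the rate by a factor of order $e^{\alpha(b-\log(1+b))}$. Any nonconstant law of $\lambda$ gives a power law.

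Neither the lower bound on $\alpha$ nor the alternative ``(a) or (b)'' can be dropped from Theorem~\ref{thm:sde}.

\begin{proposition}\label{prop:limits}
Consider the SDE under Assumption~\ref{ass}, with $\eps\to0$.
\begin{enumerate}
\item[(i)] There is $k_0>0$ such that Eq.~\eqref{eq:sde_rate} is not the escape rate when $0\le\alpha\le k_0\log(1/\eps)$.
\item[(ii)] Fix $f$, $n=2$ and $h_1>h_e^*$. If $L_*$ is small enough, neither Eq.~\eqref{eq:mori} nor Eq.~\eqref{eq:sde_rate} is the escape rate.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

In (ii), it is cheaper to raise the noise first by climbing the sharper direction. The assumption of~\cite{Mori} that escape follows one eigenvector then fails.

\section{Conclusion}

For losses of the form~\eqref{eq:loss} with equal eigenvalues, the power law~\eqref{eq:mori} holds up to a logarithmic distance from the critical dimension, and this order of distance is optimal. Near criticality, the rate is explicit for unequal eigenvalues and for discrete SGD as well. It is the average of an Arrhenius rate over a slow temperature, whose variance depends on the data.

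We have not determined the rate for unequal eigenvalues, or for discrete SGD, outside the window~\eqref{eq:window}, and we do not claim that the upper end of that window is optimal. Non-quadratic transverse directions also remain open.

\appendix

\section{Generator estimates}\label{app:gen}

In Appendices~\ref{app:gen} and~\ref{app:crit} we assume \eqref{eq:window} and take $m$ large. Constants $c,C>0$ depend on the fixed data and on a cutoff $K$ chosen below, but not on $K_0$, which is chosen last. Put $\varrho=\nu/\sqrt m$.

The definitions give $\delta=\eps(\bar h\alpha+G(0)/2)$, $\nu T_0=m\eps L_*/2$ and $m\eps\bar h/2=1+O(\alpha/m)$. Hence
\begin{equation}
\eps\asymp\frac1m,\quad T_0\asymp\frac1\nu,\quad \gamma\asymp\delta\asymp\frac\nu m,\quad
\varrho\log m\to0,\quad \nu-\frac{\nu T_0G(0)}{2L_*}=\alpha+o(1).
\label{eq:scales}
\end{equation}

\subsection{A Lyapunov function for the fast modes}

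Let $\Pi$ be the orthogonal projection of $\R^m$ onto the vectors with zero sum. Define the symmetric matrix $D$ by $(Dv)_i=2h_i(v_i-S^{-1}\sum_jh_jv_j)$.

\begin{lemma}\label{lem:norm}
There is a positive semidefinite inner product $\langle\cdot,\cdot\rangle$ on $\R^m$ whose seminorm satisfies, for $l=1,2$,
\[
\|v\|\le\frac{C|v|_1}{\sqrt m},\qquad
\langle v,Dv\rangle\ge h_-\|v\|^2,\qquad
|\Pi v|\le\sqrt m\,\|v\|,\qquad
\Big|\sum_ih_i^l(\Pi v)_i\Big|\le\sqrt m\,\|v\| .
\]
\end{lemma}

\begin{proof}
The matrix $-D$ generates a Markov chain that jumps from $i$ at rate $2h_i$ to a state drawn with probabilities $h_j/S$. Two copies can be coupled to meet at rate $2h_-$. Also $D$ commutes with $\Pi$. Therefore $|e^{-tD}\Pi v|_\infty\le2e^{-2h_-t}|v|_\infty$, and in particular $D\ge2h_-$ on the range of $\Pi$.

Put $\varphi_l(t)=\sum_ih_i^l(e^{-tD}\Pi v)_i$ and
\[
\|v\|^2=\frac1m\Big[|\Pi v|^2+\sum_{l=1,2}\int_0^\infty e^{2h_-t}\big(\varphi_l^2+\varphi_l'^2\big)\,dt\Big].
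\]
By symmetry of $D$, we have $|\varphi_l|+|\varphi_l'|\le Ce^{-2h_-t}|v|_1$, which gives the first claim. Shifting the integration variable gives $\|e^{-tD}v\|\le e^{-h_-t}\|v\|$, and differentiating at $t=0$ gives the second. The third is immediate. The fourth follows from $\varphi_l(0)^2=-2\int_0^\infty\varphi_l\varphi_l'$.
\end{proof}

Set $q=(1+\|r\|^2/T_0^2)^{1/2}$. Since $(\Pi r)_i=r_i-T$, the lemma shows that on $\{x\in I,\ \zeta\le K\}$
\begin{equation}
q\le C\sqrt m,\qquad \sum_ir_i^2\le CmT_0^2q^2,\qquad
\frac1m\sum_ih_i^l(r_i-T)=O\Big(\frac{T_0q}{\sqrt m}\Big).
\label{eq:fast}
\end{equation}
In particular, $\eps R$ and $\eps L$ are both $T+O(T_0q/\sqrt m)$.

\subsection{Action on test functions}

Choose an interval $I'=(x_-',x_+')\supset\bar I$ on which Assumption~\ref{ass} still holds. For functions of $(x,\zeta)\in I'\times[0,\infty)$, write $\phi\prec g$ if
\[
|\partial_x^i\partial_\zeta^j\phi|\le C\nu^{i+j}g\qquad(0\le i+j\le4).
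\]
Call $g>0$ a \emph{weight} if $g\prec g$. The logarithm of a weight is $C\nu$-Lipschitz.

\begin{lemma}\label{lem:gen}
Let $g$ be a weight and $\phi\prec g$. For both dynamics, on $\{x\in I,\ \zeta\le K\}$,
\begin{align}
|\A\phi-\A_T\phi|&\le C\varrho\,qg,\label{eq:G1}\\
\A(ge^q)&\le e^q\big[\A_Tg+(C-cq)g\big].\label{eq:G2}
\end{align}
If $F$ and $g$ depend only on $\zeta$ and $F'\prec g$, then
\begin{equation}
\A F=\gamma\Big[\Big(\frac{\ell}{L_*}-\zeta+\frac{\alpha_0\zeta}\nu\Big)F'+\frac\omega\nu\zeta^2F''+O\Big(\frac{qg}{\sqrt m}\Big)\Big].
\label{eq:G3}
\end{equation}
\end{lemma}

\begin{proof}
For an observable $X$, let $\Gamma(X)$ be half its quadratic variation rate for the SDE, and $\E(\Delta X)^2/(2\eta)$ for SGD. We first establish
\begin{equation}
\begin{aligned}
\A x&=-f',&\Gamma(x)&=TG+O(T_0q/\sqrt m),\\
\A\zeta&=\gamma\Big[\frac\ell{L_*}-\zeta+\frac{\alpha_0\zeta}\nu+O\Big(\frac q{\sqrt m}\Big)\Big],\quad&
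\Gamma(\zeta)&=\frac\gamma\nu\Big[\omega\zeta^2+O\Big(\frac q{\sqrt m}\Big)\Big],\\
\A q&\le C-cq,&\Gamma(q)&\le C.
\end{aligned}
\label{eq:moments}
\end{equation}

\emph{Size of an SGD step.} For vectors $v_i$ in a Hilbert space and independent signs $\xi_i$, one has $\Prob(\|\sum\xi_iv_i\|>t)\le2\exp(-t^2/(2\sum\|v_i\|^2))$~\cite{Pinelis}. By the first bound of Lemma~\ref{lem:norm}, the variable
\[
Y=1+\sum_{j=1}^B\Big(\frac{w_j^2}{mT_0}+\frac{\|(\sqrt{h_i}y_i\xi_{ij})_i\|^2}{T_0}\Big)
\]
therefore satisfies $\E e^{cY}\le C$. We have $|u_j|\le C$, $|u_j+w_j|\le C\sqrt{mT_0Y}$ and $\Delta r_i=2y_i\Delta y_i+(\Delta y_i)^2$. Inserting Eq.~\eqref{eq:sgd} gives
\begin{equation}
|\nu\Delta x|\le C\sqrt{\frac\nu m}\,Y,\qquad
|\nu\Delta\zeta|\le C\frac\nu mY,\qquad
|\Delta q|\le\frac{\|\Delta r\|}{T_0}\le\frac{CY}{\sqrt m}.
\label{eq:steps}
\end{equation}
Moreover $|w_j|\le C\sqrt m\,|y|$ surely. Hence $|\Delta x|\le C\nu^{-1/2}$ and $|\Delta\zeta|\le C$, and one step cannot leave $I'$.

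\emph{The moments of $x$ and $\zeta$.} The formula for $\A x$ is exact. We have $\Gamma(x)=\eps LG$ for the SDE, and $\Gamma(x)=\eps RG+O(1/m)$ for SGD. The formula for $\A\zeta$ follows from Eqs.~\eqref{eq:drift} and~\eqref{eq:fast}, because $\iota m^{-1}\sum h_i^2=(1-\delta)^2\alpha_0\gamma/\nu$.

Since $\gamma/\nu=8/(m^2\eps)$, the formula for $\Gamma(\zeta)$ will follow from
\begin{equation}
\Gamma(|y|^2)=8\eps\big[\omega R^2+O(m^{3/2}T_0^2q)\big].
\label{eq:var}
\end{equation}
For the SDE this holds because $\Gamma(|y|^2)=8\eps LR$. For SGD, $\Delta|y|^2=\sum_jZ_j+Z'$, where
\begin{align*}
Z_j&=\frac{2\eta}B\lambda_j(u_j+w_j)\Big[(1-\delta)\frac{\lambda_j}{\lambda_2}(u_j+w_j)-w_j\Big],\\
Z'&=\frac{\eta^2}{B^2}\sum_{j\ne j'}\lambda_j\lambda_{j'}(u_j+w_j)(u_{j'}+w_{j'})\sum_ih_i\xi_{ij}\xi_{ij'} .
\end{align*}
The $Z_j$ are independent, with $\E Z_j=4\eta(\ell-\delta L)/B=O(1/m)$ and $\E Z_j^2\le CT_0^2$. H\"older's inequality gives $\E Z'^2\le CT_0^2/m$. Terms odd in $u_j$ have mean zero, so
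\[
\E Z_j^2=\frac{4\eta^2}{B^2}\Big[\frac{\omega\lambda_2}3\E w_j^4+O(\delta m^2T_0^2)\Big],\qquad
\E w_j^4=12R^2-2\sum_ih_i^2r_i^2 .
\]
Together with Eq.~\eqref{eq:fast}, these estimates give Eq.~\eqref{eq:var}.

\emph{The moments of $q$.} By Eq.~\eqref{eq:drift},
\[
(\A r+Dr)_i=2h_i(\eps\ell-2\delta R/S)+\iota h_i^2r_i .
\]
This vector has $\ell^1$ norm at most $C$, so its seminorm is at most $C/\sqrt m\le CT_0$. Next, $\A q^2$ equals $2\langle r,\A r\rangle/T_0^2$ plus a second-order term. That term is $8\eps L\sum h_ir_i\|\mathbf e_i\|^2/T_0^2$ for the SDE, with $\mathbf e_i$ the coordinate vectors, and $\E\|\Delta r\|^2/(\eta T_0^2)$ for SGD. In both cases it is at most $C$, and it bounds $\Gamma(q)$. Lemma~\ref{lem:norm} now gives $\A q^2\le-2h_-q^2+Cq$. Concavity gives $\A q\le\A q^2/(2q)$, which completes Eq.~\eqref{eq:moments}.

\emph{Conclusion for the SDE.} The three claims follow from Eq.~\eqref{eq:moments} and It\^o's formula. The noise of $x$ is independent of that of $(\zeta,q)$. The $\zeta$-derivatives contribute $O(\varrho^2g)$ to Eq.~\eqref{eq:G1}. The covariation of $\zeta$ and $q$ contributes at most $C\nu\sqrt{\Gamma(\zeta)\Gamma(q)}\,ge^q\le C\varrho ge^q$ to Eq.~\eqref{eq:G2}.

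\emph{Conclusion for SGD.} Let $X_1=\nu\Delta x$, $X_2=\nu\Delta\zeta$ and $X_3=\Delta q$. Replacing $u_j+w_j$ by $w_j$ in Eq.~\eqref{eq:sgd} changes each $X_i$ by at most $C\sqrt{\nu/m}$ times its bound in Eq.~\eqref{eq:steps}. After this replacement, $X_1$ is odd under the sign change of all $\xi_j'$, while $X_2$ and $X_3$ are invariant. Consequently
\[
|\E X_1^3|+|\E X_1X_2|\le C(\nu/m)^2,\qquad |\E X_1X_3|\le C\nu m^{-3/2}.
\]
Along one step, $g$ changes by a factor at most $e^{o(1)Y}$, so Taylor remainders can be bounded using $\E e^{cY}\le C$.

Expand $\phi$ with a fourth-order remainder. Apart from $\phi_x\Delta x$ and $\phi_{xx}(\Delta x)^2/2$, every term has mean $O((\nu/m)^2g)$. Dividing by $\eta\asymp1/m$ proves Eq.~\eqref{eq:G1}.

For Eq.~\eqref{eq:G3}, the third-order remainder contributes $O(\nu^2g/m^2)=O(\gamma g/\sqrt m)$.

Finally,
\[
e^{-q}\A(ge^q)=\A g+\frac g\eta\E(e^{X_3}-1)+\frac1\eta\E\big[\Delta g\,(e^{X_3}-1)\big].
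\]
The second term is at most $(\A q+C)g$. In the third, $\Delta g=g_xX_1/\nu+O(g\frac\nu mY^2e^{o(1)Y})$, so the bound on $\E X_1X_3$ makes it $O(\varrho g)$. Applying Eq.~\eqref{eq:G1} to the first term proves Eq.~\eqref{eq:G2}.
\end{proof}

\section{Proof of Theorems~\ref{thm:sde}(b) and~\ref{thm:sgd}}\label{app:crit}

Let $\kappa$ denote the right-hand side of Eq.~\eqref{eq:sgd_rate}, and put
\[
\Psi(s)=\exp\Big[-(\alpha-\alpha_0+\omega)\int_0^s\frac{dt}{1+\omega t}\Big],\qquad
\hat b=\frac{V(x_s)}{\nu T_0}=b\,(1+O(\alpha/m)).
\]
Since $\alpha^2/m\to0$, we have $\kappa=A\Psi(b)\sim A\Psi(\hat b)$. Also $\Psi(s)\ge ce^{-s\nu}$ on $[0,\hat b]$, and $e^{-C\nu}\le\kappa\le e^{-c\nu}$, with constants independent of $K$. By taking $K_0$ large, we can make each factor $e^{-c\nu}$ below smaller than any required power of $1/m$. Fix $0<x_1<\min(|x_-|,x_s/2)$, so that $xf'(x)\ge cx^2$ for $|x|\le x_1$.

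\subsection{Initial heating}

Start at $\theta^*$, and stop when $\zeta\ge1/2$, or $q\ge3\log m$, or $c_1\nu x^2\ge3\log m$. Here $c_1$ is a small constant. For large $K_0$, we have $|x|\le x_1$ before this time. Lemma~\ref{lem:gen} then gives
\[
\A\zeta\ge\gamma/4,\qquad \A e^q\le C,\qquad \A e^{c_1\nu x^2}\le(C-c\nu x^2)e^{c_1\nu x^2}\le C .
\]
The first bound shows that the stopping time has mean $O(m)$. The other two show that the conditions on $q$ and $x$ are triggered with probability $O(m^{-2})$. For SGD, a step with $\Delta\zeta>1/2$ has probability at most $Ce^{-cm}$, and the mean number of steps is $O(m^2)$.

Since $\kappa m\to0$, the strong Markov property reduces the theorems to starting points $\theta_0$ with
\begin{equation}
1/2\le\zeta\le1,\qquad e^q\le m^3,\qquad \nu x^2\le C\log m,\qquad |x|\le x_1 .
\label{eq:start}
\end{equation}
All estimates below are uniform over these points.

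\subsection{The occupation measure}

Let $\sigma$ be the exit time from
\[
\mathcal G=\{x\in I,\ 1/K<\zeta<K,\ q<\sqrt m/\log m\}.
\]
An exit is \emph{bad} if it violates the condition on $\zeta$ or on $q$. From now on, inside every test function, $\zeta$ is replaced by a smooth nondecreasing truncation, and $T=T_0\zeta$ is truncated with it. The truncation equals $\zeta$ on $[1/(2K),2K]$ and takes values in $[1/(3K),3K]$.

Fix $z\in[1,2]$ and define
\[
\mu(\phi)=\kappa\,\E\int_0^\sigma e^{-z\kappa t}\phi(\theta_t)\,dt,\qquad
\Ex(\phi)=\E\big[e^{-z\kappa\sigma}\phi(\theta_\sigma);\ \sigma<\infty\big].
\]
For SGD, the discount in $\Ex$ is $(1+z\kappa\eta)^{-\sigma/\eta}$, and the integral means $\eta\sum_{j<\sigma/\eta}(1+z\kappa\eta)^{-j-1}\phi(\theta_{j\eta})$. In both cases $\mu(1)\le1$, and Dynkin's formula reads
\begin{equation}
\mu(\A\phi)=\kappa\big[z\mu(\phi)+\Ex(\phi)-\phi(\theta_0)\big].
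\label{eq:dynkin}
\end{equation}

We first exclude bad exits. With $\nu'=\nu/(2+2\omega)$, Eq.~\eqref{eq:G3} gives on $\mathcal G$
\[
\A\zeta^{\pm\nu'}=\pm\gamma\nu'\zeta^{\pm\nu'}\Big[\frac\ell{L_*\zeta}-1\pm\frac{\omega}{2+2\omega}+o(1)\Big].
\]
For the upper sign this is negative when $\zeta\ge\zeta_+:=4\max_{\bar I}\ell/L_*$. For the lower sign it is negative when $\zeta\le1/2$. Hence $\phi=(\zeta/\zeta_+)^{\nu'}+(2\zeta)^{-\nu'}+e^q$ satisfies $\A\phi\le C$, and Eq.~\eqref{eq:dynkin} gives $\Ex(\phi)\le C/\kappa$. At a bad exit,
\[
\phi\ge\min\big\{(K/\zeta_+)^{\nu'},\,e^{\sqrt m/\log m}\big\}.
\]
We fix $K$ so large that this exceeds $\kappa^{-3}$, which is possible because $\nu=o(\sqrt m/\log m)$. Then
\begin{equation}
\Ex(1_{\rm bad})\le\kappa .
\label{eq:bad}
\end{equation}

Next, let $g$ be a weight with $\A_Tg\le Cg$ on $\mathcal G$. Apply Eq.~\eqref{eq:dynkin} to $ge^q$, and use Eq.~\eqref{eq:G2} together with $(cq-C)e^q\ge q-C'$. This gives
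\begin{equation}
\mu(qg)\le C\mu(g)+\kappa m^3g(\theta_0).
\label{eq:tilt}
\end{equation}
This inequality makes the errors in Lemma~\ref{lem:gen} small relative to $\mu(g)$, even when $\mu(g)$ is exponentially small.

\subsection{The law of the temperature}

For $0\le s\le\hat b$, put
\[
g_s=e^{-s\nu/\zeta},\qquad \Phi(s)=\mu(g_s),\qquad \Phi_+=\Phi+\Psi .
\]
Fix $\vartheta\in(0,1)$ with $\vartheta V(x_-)>V(x_s)$, and let $U=e^{\vartheta V/T}$. On $\mathcal G$,
\[
\A_TU=\vartheta GU\big[V''-(1-\vartheta)V'^2/T\big]\le-cU+C .
\]
Indeed, since $V''(x_s)<0$, the bracket is at most $-c$ unless $|x|\le C\sqrt T$, and there $U\le C$.

The function $g_sU$ is a weight. By Eq.~\eqref{eq:start}, $\kappa m^3(g_sU)(\theta_0)\le\kappa m^Ce^{-s\nu}\le\Psi(s)$. Equations~\eqref{eq:dynkin}, \eqref{eq:G1} and~\eqref{eq:tilt} therefore give
\[
\kappa\Ex(g_sU)\le-(c-C\varrho)\mu(g_sU)+C\Phi_+(s).
\]
Using Eq.~\eqref{eq:tilt} once more,
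\begin{equation}
\mu(qg_sU)+\kappa\Ex(g_sU)\le C\Phi_+(s).
\label{eq:apriori}
\end{equation}

At an exit that is not bad, $x\in I'\setminus I$, so $U\ge e^{c\nu}$. Thus $\kappa\Ex(g_s)\le\kappa^2+Ce^{-c\nu}\Phi_+(s)$. Since $\kappa\le C\Psi(s)$, Eq.~\eqref{eq:dynkin} shows that
\begin{equation}
|\mu(\A\phi)|\le m^{-2}\Phi_+(s)\qquad\text{whenever }|\phi|\le Cg_s .
\label{eq:stat}
\end{equation}
We use this with two test functions.

First take $\phi=\nu x^2g_s/\zeta$, for which $\phi\prec g_sU$ and $|\phi|\le C\nu g_s$. We have
\[
\A_T(\nu x^2)=2\nu TG(0)-4\nu f+O(|x|+\nu|x|^3),
\]
and the error is $O(\nu^{-1/2}U)$. By Eqs.~\eqref{eq:G1}, \eqref{eq:apriori} and~\eqref{eq:stat},
\begin{equation}
\nu\,\mu(fg_s/\zeta)=\tfrac12\nu T_0G(0)\,\Phi(s)+o(\Phi_+(s)).
\label{eq:equi}
\end{equation}

Second take $F(\zeta)=\int_{1/(3K)}^\zeta t^{-1}e^{-s\nu/t}\,dt$, for which $0\le F\le Cg_s$. Equation~\eqref{eq:G3} gives
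\[
\frac\nu\gamma\A F=g_s\Big[\frac{\nu(1+\omega s)}\zeta+\frac{\nu f}{L_*\zeta}-\nu+\alpha_0-\omega+O(\varrho q)\Big].
\]
Integrate against $\mu$. The left-hand side is $o(\Phi_+)$ by Eq.~\eqref{eq:stat}, because $\nu/\gamma\asymp m$. On the right, use $\Phi'(s)=-\nu\mu(g_s/\zeta)$ and Eqs.~\eqref{eq:equi}, \eqref{eq:apriori} and~\eqref{eq:scales}. The result is
\[
(1+\omega s)\Phi'(s)=-(\alpha-\alpha_0+\omega)\Phi(s)+o(\Phi_+(s)),
\]
uniformly in $s$. Equivalently, $(\Phi/\Psi)'=o(1)(1+\Phi/\Psi)$. Since $\Phi(0)=\mu(1)\le1$, we obtain
\begin{equation}
\mu\big(e^{-V(x_s)/T}\big)=\Phi(\hat b)=(\mu(1)+o(1))\,\kappa/A .
\label{eq:laplace}
\end{equation}

\subsection{Crossing the barrier}

Define a right inverse of $\A_T$ and three functions by
\[
(\K\phi)(x)=\frac1T\int_{x_-'}^x\!dv\int_{x_-'}^v\!du\;e^{(V(v)-V(u))/T}\frac{\phi(u)}{G(u)},
\]
\[
k=\frac1{(\K1)(x_+')},\qquad \chi=k\,\K1,\qquad \chi_2=\K\chi .
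\]
Then $\A_T\chi=k$, $\A_T\chi_2=\chi$ and $0\le\chi\le1$. The phase $V(v)-V(u)$ on $\{u\le v\}$ has its only global maximum at $(u,v)=(0,x_s)$. Laplace's method gives $k\sim Ae^{-V(x_s)/T}$, uniformly in $\zeta$. It also gives $\chi\le e^{-c\nu}$ for $x\le x_1$, and $\chi\ge1-e^{-c\nu}$ for $x\ge x_+$. By Eq.~\eqref{eq:laplace},
\begin{equation}
\mu(k)=(\mu(1)+o(1))\kappa .
\label{eq:muk}
\end{equation}

\begin{lemma}\label{lem:chi}
The function $g=\chi+k$ is a weight, $\chi\prec g$, and $\chi_2/\log\nu\prec g$.
\end{lemma}

\begin{proof}
We first show that $\chi_2\le C\chi\log\nu$. The quantity $k\,\partial_x\chi_2/\partial_x\chi$ is the average of the increasing function $\chi$ over $[x_-',x]$, with density proportional to $e^{-V/T}/G$. It is therefore increasing in $x$. Both functions vanish at $x_-'$, so $\chi_2/\chi$ is increasing too. It remains to bound
\[
\chi_2(x_+')=\frac1T\int_{I'}\frac{\chi(u)J(u)}{G(u)}\,du,\qquad J(u)=\int_u^{x_+'}e^{(V(v)-V(u))/T}\,dv .
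\]
Put $j(u)=1/(|V'(u)|+\sqrt T)$. Since $|V'|$ is comparable to the distance from $\{0,x_s\}$, we have $\int_{I'}j\le C\log\nu$. For the same reason, if $u$ and $v$ lie in one interval of monotonicity of $V$, then
\[
|V(u)-V(v)|\ge c\big(|V'(u)||u-v|+|u-v|^2\big).
\]
Hence $\int e^{-|V(u)-V(v)|/T}dv\le CTj(u)$, the integral being over that interval.

Now split $\chi\le\chi(0)+(\chi-\chi(0))1_{[0,x_s]}+1_{\{u>x_s\}}$.
\begin{itemize}
\item The constant $\chi(0)$ contributes $\chi(0)/k=(\K1)(0)\le C\int j$.
\item On $[0,x_s]$, the bound $\int_{I'}e^{-V/T}\le C\sqrt T$ gives $\chi(u)-\chi(0)\le Ck\sqrt T\,e^{V(u)/T}j(u)$. Also $J(u)\le C\sqrt T\,e^{(V(x_s)-V(u))/T}$. The contribution is at most $C\int j$.
\item For $u>x_s$ we have $J(u)\le CTj(u)$, and the contribution is again at most $C\int j$.
\end{itemize}
This proves $\chi_2\le C\chi\log\nu$.

The functions $\K1$ and $\K^21$ and their first $x$-derivatives are integrals of positive exponentials with bounded phase. Each $\zeta$-derivative of them, or of $k$, thus costs a factor at most $C\nu$. For $\phi\in\{k,\chi\}$, the function $\psi=\K\phi$ satisfies $\psi_x\ge0$ and $T\psi_{xx}=V'\psi_x+\phi/G$. Integrating this equation gives $T\psi_x\le C(\psi+\phi)$. Differentiating it bounds the higher and mixed derivatives.
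\end{proof}

For $g=\chi+k$ we have $\A_Tg=k\le g$ and $m^3g(\theta_0)\le1$. Equations~\eqref{eq:tilt} and~\eqref{eq:muk} give $\mu(qg)\le C(\mu(\chi)+\kappa)$. Apply Eqs.~\eqref{eq:dynkin} and~\eqref{eq:G1} to $\chi_2$:
\[
\mu(\chi)\le C\kappa\log\nu+C\varrho\log\nu\,(\mu(\chi)+\kappa).
\]
Since $\varrho\log\nu\to0$, it follows that $\mu(\chi)+\mu(qg)\le C\kappa\log\nu$. Now apply the same two equations to $\chi$:
\[
\kappa\big[\Ex(\chi)+o(1)\big]=\mu(k)+O(\varrho\kappa\log\nu)=(\mu(1)+o(1))\kappa .
\]

At an exit with $x\le x_-$, we have $g_{\hat b}U=e^{(\vartheta V(x)-V(x_s))/T}\ge e^{c\nu}$. On the other hand, $\Ex(g_{\hat b}U)\le C$ by Eqs.~\eqref{eq:apriori} and~\eqref{eq:laplace}. Such exits therefore have vanishing $\Ex$-mass, as do bad exits. At all other exits $\chi=1-o(1)$. We conclude that
\[
\Ex(1)=\mu(1)+o(1).
\]
Equation~\eqref{eq:dynkin} with $\phi=1$ says that $z\mu(1)+\Ex(1)=1$. Hence $\E e^{-z\kappa\sigma}\to1/(1+z)$ for every $z\in[1,2]$. For SGD we use here that $\kappa\eta\to0$. Thus $\kappa\sigma$ converges in law to a standard exponential variable. In particular it is tight, and Eq.~\eqref{eq:bad} gives $\Prob(\sigma\ne\tau)\to0$. The limit law is continuous, so the distribution functions converge uniformly. \qed

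\section{Proof of Theorem~\ref{thm:sde}(a)}\label{app:iso}

Let $h=h_e^*$, $\beta=1/(\eps h)$, $a=\alpha+1/2=\beta-m/2$ and $L_s=L(\theta^s)$. Subsequences with $\alpha\le\beta^{1/4}$ are covered by part (b), so assume $\alpha>\beta^{1/4}$. Then $e^{-c\alpha}$ is smaller than every power of $1/\beta$. If $m=0$, the variable $y$ is simply absent below.

The generator $\beta^{-1}L\nabla^2-\nabla L\cdot\nabla$, where $\nabla^2$ now denotes the Laplacian, is symmetric for the measure $d\mathsf m=c_0L^{-\beta-1}d\theta$ on $I\times\R^m$. We choose $1/c_0=(2\pi/h)^{m/2}\Gamma(a+1)/\Gamma(\beta+1)$, with $\Gamma$ the Gamma function. Then
\[
c_0\int L^{-\beta-1}dy=\ell^{-a-1},\qquad c_0\int L^{-\beta}dy=\frac\beta a\,\ell^{-a}.
\]
The killed process has Dirichlet form $\mathcal D(\psi)=\beta^{-1}\int L|\nabla\psi|^2d\mathsf m$, with zero boundary values at $x_\pm$. We work in the invariant subspace of functions that are radial in $y$. In this appendix, $\|\cdot\|$ is the norm of $L^2(\mathsf m)$, and $\Lambda$ is the bottom of the spectrum. By Laplace's method,
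\[
Z:=\int_I\ell^{-a-1}\sim L_*^{-a-1}\sqrt{\frac{2\pi L_*}{ah}},\qquad
N:=a\int_0^{x_+}\ell^a\sim aL_s^a\sqrt{\frac{2\pi L_s}{a|h_e^s|}} ,
\]
so that $ZN\sim1/\kappa$.

\subsection{Upper bound and spectral gap}

Take $\psi=\int_x^{x_\pm}\ell^a\big/\int_0^{x_\pm}\ell^a$ for $\pm x\ge0$. Cutting off at large $|y|$ shows that it belongs to the form domain. We have $\|\psi\|^2\sim Z$. Since $\ell(x_-)>L_s$, we also have $\mathcal D(\psi)\sim1/N$. Hence $\Lambda\le(1+o(1))\kappa$.

Next we show that, for a linear functional $\psi\mapsto\bar\psi$,
\begin{equation}
\|\psi-\bar\psi\,1_{\{x<x_s\}}\|^2\le C\beta\,\mathcal D(\psi).
\label{eq:poincare}
\end{equation}
In the coordinates $x$ and $v=\log(|y|/\sqrt{\ell(x)})$, the measure is a product. Its factors are $\ell^{-a-1}dx$ and a probability law with density proportional to $e^{mv}(1+he^{2v}/2)^{-\beta-1}$. The second factor is log-concave. Its variance is bounded, because $he^{2v}/2$ is a ratio of independent Gamma variables with shapes $m/2\ge1/2$ and $a+1$. A log-concave law on the line has Poincar\'e constant at most $12$ times its variance~\cite{Bobkov}. So the $v$-average $\psi_0(x)$ satisfies $\|\psi-\psi_0\|\le C\|\partial_v\psi\|$.

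Put $\bar\psi=\psi_0(0)$. For $x<x_s$, the density $\ell^{-a-1}$ increases along the segment from $x$ to $0$. For $x>x_s$ it increases along the segment from $x$ to $x_+$, where $\psi_0=0$. The Cauchy--Schwarz inequality along these segments gives $\|\psi_0-\bar\psi1_{\{x<x_s\}}\|\le C\|\partial_x\psi\|$. Both partial derivatives in these coordinates are at most $C\sqrt L\,|\nabla\psi|$, which proves Eq.~\eqref{eq:poincare}.

By the min--max principle, $\Lambda$ is a simple eigenvalue, and the rest of the spectrum lies above $c/\beta$.

\subsection{Lower bound}

Let $\psi$ be the eigenfunction, normalized by $\|\psi\|^2=Z$ and $\bar\psi\ge0$. Then $\mathcal D(\psi)=\Lambda Z\le2/N$, and Eq.~\eqref{eq:poincare} gives $\bar\psi\to1$.

Return to the coordinates $(x,y)$. Consider the probability density $\varphi(y)=(a/\beta)L_s^ac_0L(x_s,y)^{-\beta}$, and put $\psi_1(x)=\int\psi\varphi\,dy$. Under $\varphi$, the variable $X=L_s/L(x_s,y)$ has law $\mathrm{Beta}(a,m/2)$, with $X=1$ if $m=0$. For $0\le x\le x_+$, let $d(x)=1-\ell(x)/L_s\ge0$. Then
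\[
\big(L(x,y)/L(x_s,y)\big)^\beta=(1-Xd)^\beta\le e^{-\beta Xd}.
\]
The product of $X$ and an independent $\mathrm{Gamma}(\beta)$ variable has law $\mathrm{Gamma}(a)$. Jensen's inequality for the convex functions $e^{-td}$ and $t^{-1}e^{-td}$ therefore gives
\begin{equation}
\frac\beta{c_0}\int\varphi^2L^\beta dy\le aL_s^a(1+d)^{-a},\qquad
\frac\beta{c_0}\int\varphi^2L^{\beta+1}dy\le C\beta L_s^a(1+d)^{-a}.
\label{eq:jensen}
\end{equation}

Write $\psi_1(x)=-\int_x^{x_+}\!\int\varphi\,\partial_x\psi$. The Cauchy--Schwarz inequality, the first bound in Eq.~\eqref{eq:jensen} and Laplace's method give, for all $x\in[0,x_+]$,
\[
\psi_1(x)^2\le\mathcal D(\psi)\,aL_s^a\int_0^{x_+}(1+d)^{-a}=(1+o(1))\Lambda ZN .
\]
On $[0,x_s/2]$ we have $d\ge c$. The second bound and Eq.~\eqref{eq:poincare} give
\[
\Big|\int_0^{x_s/2}(\psi_1-\bar\psi)\,dx\Big|^2\le C\beta\,\mathcal D(\psi)L_s^ae^{-ca}\to0 .
\]
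Thus $\psi_1(x)\ge1-o(1)$ for some $x\in[0,x_s/2]$. It follows that $\Lambda\sim\kappa$.

\subsection{Starting from the minimum}

We first rule out early escape. Since $m+\alpha-2\le2\beta-\alpha$,
\[
\A R^{\alpha/2}=\frac{\alpha h}2R^{\alpha/2-1}\Big[\frac{m+\alpha-2}\beta L-2R\Big]
\le\frac{\alpha h}2R^{\alpha/2-1}\Big[2\ell-\frac\alpha\beta R\Big].
\]
This is at most $C\alpha R_0^{\alpha/2}$, where $R_0=2(\beta/\alpha)\max_{\bar I}\ell$. So $R$ reaches $2R_0$ before $t\wedge\tau$ with probability at most $C\alpha t2^{-\alpha/2}$. While $R\le2R_0$, we have $L/\beta\le C/\alpha$. Hence $\A e^{c\alpha x^2}\le C$ on $|x|\le x_1$, for small $c$ and $x_1$ as in Appendix~\ref{app:crit}. Together these bounds give
\begin{equation}
\Prob(\tau\le t)\le C(1+t)e^{-c\alpha}.
\label{eq:early}
\end{equation}

Now we use the random time change of~\cite{Mori}. Modify $f$ outside $\bar I$ so that it is nonnegative and bounded, with bounded derivatives. Let $t_1\le1/L_*$ solve $\int_0^{t_1}L(\theta_t)\,dt=1$. In the new clock, the process has noise $\sqrt{2/\beta}\,dW$ and drift $-\nabla\log L$, which is bounded uniformly in $n$. By Girsanov's theorem, the density of $\theta_{t_1}$ relative to $\mathcal N(0,2\beta^{-1}\mathrm{Id})$ has second moment at most $e^{C\beta}$. The density of this Gaussian relative to $\mathsf m$ is at most $e^{C\beta\log\beta}$.

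The law of $\theta_{t_1}$ on $\{t_1<\tau\}$ therefore has a radial density of norm at most $e^{C\beta\log\beta}$. Also $\|1\|\le e^{C\beta}$. The spectral decomposition gives
\[
\Prob(\tau>t_1+t)=Me^{-\Lambda t}+O\big(e^{\beta^2-ct/\beta}\big),
\]
with $M$ independent of $t$. Taking $t=\beta^4$ and using Eq.~\eqref{eq:early} shows that $M\to1$. Since $\Lambda\sim\kappa$, the theorem follows. \qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

(i) If $\alpha\ge0$ then $\delta\ge0$, so $\A|y|^2\le C$ by Eq.~\eqref{eq:drift}. Hence $\E[L(\theta_t);\,t<\tau]\le C(1+t)$. Take a smooth $\phi(x)$ with $\phi(0)=0$, $x\phi'\ge0$, and $\phi=1$ for $|x|\ge x_1$. Then $\A\phi\le C\eps L$, and so
\[
\Prob(\tau\le t)\le C\eps(1+t)^2 .
\]
In particular $\Prob(\tau\le\eps^{-1/3})\to0$. For small $k_0$, however, the right-hand side of Eq.~\eqref{eq:sde_rate} is at least $ce^{-C\alpha}\ge c\eps^{1/4}$.

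(ii) Start from any $x\in I$ and $|y|\le1$, where by symmetry $y\ge0$. Follow $\dot x=-f'(x)$ and $\dot y=h_1(y+\sqrt{L_*})$ until $y=1$. Then hold $y=1$ and increase $x$ at unit speed. Stop as soon as $x$ leaves $I'$. The Freidlin--Wentzell action of this path satisfies
\[
\int\frac1{4L}\Big[\frac{(\dot x+f')^2}{h_e^*}+\frac{(\dot y+h_1y)^2}{h_1}\Big]dt
\le\int_0^1\frac{y+\sqrt{L_*}}{L_*+h_1y^2/2}\,dy+C\le\frac{\log(1/L_*)}{h_1}+C=:S_0,
\]
with $C$ independent of $L_*\le1$.

Fix $L_*$. These paths have bounded duration. By the Freidlin--Wentzell lower bound~\cite[Ch.~5]{FW}, the process stays in a small fixed tube around such a path with probability at least $e^{-(S_0+1)/\eps}$, for small $\eps$ and uniformly in the starting point. Since $\A y^2\le-h_1y^2+O(\eps)$, a failed attempt is followed by exit or by a return to $|y|\le1$ in bounded mean time. Hence $\E\tau=O(e^{(S_0+1)/\eps})$.

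Both Eq.~\eqref{eq:mori} and Eq.~\eqref{eq:sde_rate} give $\lim\eps\log(1/\kappa)\ge\bar h^{-1}\log(1/L_*)-C$. Because $\bar h<h_1$, this exceeds $S_0+1$ for small $L_*$. Then $\kappa\tau\to0$ in probability, so $\kappa$ is not the escape rate. \qed

\end{document}
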